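# Which Link Functions Admit Constructed Instrumental Variables?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constructed instrumental variables identify causal effects in the presence of a mismeasured confounder, provided the outcome regression is linear in that confounder. We determine which other link functions allow this, for a binary outcome and measurement error whose distribution may vary with the covariates. Let $F$ be the inverse link. Given a rank condition, the regression coefficients are locally identified under mean-zero error if and only if the Schwarzian derivative of $F$ vanishes, and under symmetric error if and only if it is constant. A nonzero average treatment effect obeys the same two criteria with $F''/F'$ in place of the Schwarzian. Thus symmetric error leaves the logistic odds ratio identified, but neither the logistic average treatment effect nor any probit coefficient. We also find the exact limit of the rescaled identified set as the error shrinks, and show that constructed instruments attain its bounds to leading order.

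## 1. Introduction

Adjusting for a noisy measurement of a confounder leaves part of the confounding in place. Miles, Valeri and Coull (2024), building on Lewbel (1997), remove this bias without external data. They instrument the noisy confounder with a nonlinear function of the exposure and the other covariates, called a *constructed instrumental variable* (IV). The error need only be centered. However, the outcome regression must be linear in the confounder, and they leave nonlinear links to future work. We ask for which links an extension is possible at all, by any method.

The closest earlier work is Buzas (1997); see also Carroll et al. (2006, Chapter 6). Working with external instruments, he divided the residual by the square root of the slope of the regression function. He showed that the result is unbiased under symmetric heteroscedastic error for a family including the exponential and logistic models. Our positive results for the coefficients use his residual. The functional equation behind its unbiasedness was solved in the theory of means by Daróczy, Maksa and Páles (2004) and Kiss and Páles (2018). These results concern one type of estimating equation, and do not say what the whole observed law identifies.

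Other identification results restrict the error further, usually by independence (Schennach and Hu, 2013). Evdokimov and Zeleneev (2024), following Chesher (1991), recover a nonparametric regression up to third or fourth order in the size of a heteroscedastic error. They use an external instrument that does not affect the error law. We obtain these orders in a parametric model without such an instrument, together with matching lower bounds and exact constants. Our classification is similar in spirit to Chamberlain's (2010) characterization of the logit link in panel data.

This article makes three contributions. First, we classify the links for which the coefficients are identified, and show that constructed IVs exhaust the local identifying information. Second, we classify the links for which the average treatment effect (ATE) is identified, and find a strictly smaller class. Third, we compute the identified set when the error is small. The negative results come from constructing latent laws that reproduce the observed law exactly.

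Section 2 gives the models and estimating equations. Section 3 gives the classification, Section 4 treats small errors, and Section 5 concludes. Proofs are in Sections S1 and S2.

## 2. Constructed instrumental variables with a link function

### 2.1. Outcome and measurement error models

Let $Y$ be a binary outcome, $Z$ a binary exposure, and $X$ a scalar confounder measured as $X^*=X+\varepsilon$. Let $W$ collect $Z$, the error-free confounders $C$, and any external instruments. We observe i.i.d. copies of $(X^*,W,Y)$. The known inverse link $F:J\to(0,1)$ is real analytic on an open interval $J$, with $F'>0$.

**Assumption 1.** $E(Y\mid X,X^*,W)=F(\eta)$, where $\eta=\theta_0+\theta_XX+\theta_C^TC+\theta_ZZ$ lies in $J$ at both exposure levels, and $\theta_X\ne0$.

Changing the sign of $X$ if needed, we take $\theta_X>0$. Write $\mu(x)$ for $F(\eta)$ as a function of $x$, and $\psi(x)$ for the difference between its values at $Z=1$ and $Z=0$. Dependence on $W$ is suppressed, primes denote derivatives in $x$, and dots denote gradients in $\theta$. Under consistency, positivity and no unobserved confounding, the ATE is $\tau=E\{\psi(X)\}$.

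**Assumption 2.** $E(\varepsilon\mid X,W)=0$.

**Assumption 3.** Given $(X,W)$, $\varepsilon$ and $-\varepsilon$ have the same law.

In the dietary study of Miles et al. (2024), both assumptions would allow the accuracy of reported protein intake to vary with true intake and with lead exposure. Let $\mathcal M_3$ be the model given by Assumptions 1 and 2, and $\mathcal M_4$ the model given by Assumptions 1 and 3. The subscript $k\in\{3,4\}$ will be the order of the first error moment that matters.

### 2.2. Exact links

The Schwarzian derivative is $\operatorname{Sch}F=(F''/F')'-\frac12(F''/F')^2$. Call $F$ *3-exact* if $\operatorname{Sch}F=0$, and *4-exact* if $\operatorname{Sch}F$ is constant. Put
$$u=(\mu')^{-1/2},\qquad Q=-\tfrac12\operatorname{Sch}\mu,\qquad \rho_\theta=u(X^*)\{Y-\mu(X^*)\}.$$
Given $X=x$, $X^*=s$ and $W$, the residual $\rho_\theta$ has mean $R(x,s)=u(s)\{\mu(x)-\mu(s)\}$. Both $u$ and $u\mu$ solve $y''=Qy$, and hence so does $R(x,\cdot)$. Its value at $x$ is $0$ and its slope there is $-1/u(x)$. Therefore
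$$R(x,x+e)=-\frac{e}{u(x)}+B_3(x)e^3+B_4(x)e^4+O(e^5),\qquad B_3=-\frac{Q}{6u},\quad B_4=-\frac{Q'}{12u}.\tag{1}$$
By analyticity, $B_k$ vanishes on an interval exactly when $F$ is $k$-exact.

When $Q$ is constant, we use the differential equation to extend $u$ and $u\mu$, and thus $\rho_\theta$, to all values of $X^*$. For the logit link, $\rho_\theta$ is proportional to $Ye^{-\eta^*/2}-(1-Y)e^{\eta^*/2}$, where $\eta^*$ is $\eta$ evaluated at $X^*$.

Let $\mathbf S(W)$ be a constructed IV with the dimension of $\theta$.

**Theorem 1.** *Suppose that (a) $\mathcal M_k$ holds and $F$ is $k$-exact, and (b) $X$, $X^*$, $W$ and $\mathbf S(W)$ are bounded, with $\eta$ in a compact subset of $J$. Then $E(\rho_\theta\mid X,W)=0$. Suppose also that (c) $G=E\{\mathbf S(W)u(X^*)\dot\mu(X)^T\}$ is nonsingular. Then, with probability tending to one, $\sum_i\mathbf S(W_i)\rho_{\vartheta,i}=0$ has a unique root $\hat\theta$ in a fixed neighborhood of $\theta$, and*
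$$\sqrt n(\hat\theta-\theta)\rightsquigarrow N\{0,\;G^{-1}E(\mathbf S\mathbf S^T\rho_\theta^2)(G^{-1})^T\}.$$

Define $\mathbf a(W)=E\{u(X)\dot\mu(X)\mid W\}$. The following is our rank condition.

**Assumption 4.** $E(\mathbf a\mathbf a^T)$ is nonsingular.

If $(1,C,Z)$ are linearly independent, this says that the weighted mean
$$\bar x(W)=E\{X\sqrt{F'(\eta)}\mid W\}\big/E\{\sqrt{F'(\eta)}\mid W\}$$
is not a linear combination of them. For the identity link, it is the nonlinearity condition of Miles et al. (2024).

## 3. Identification of the coefficients and the average treatment effect

We study data generated by a classical error that is also symmetric and bounded.

**Assumption 5.**

(a) $W$ has compact support $\mathcal W$, and both exposure levels have positive probability.

(b) $X$ takes values in a compact interval $I$, and its conditional density $f(x\mid w)$ is continuous and positive on $I\times\mathcal W$.

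(c) $\varepsilon=\delta\xi$, with $\xi$ independent of $(X,W)$. The density $g$ of $\xi$ is even, of bounded variation, compactly supported in $(-1,1)$, and bounded away from zero near the origin.

(d) $0<\delta\le|I|/2$, and $\eta\in J$ at both exposure levels for all $w\in\mathcal W$ and all $x$ within $2\delta$ of $I$.

The analyst assumes only $\mathcal M_k$ and the bound $|\varepsilon|\le\delta$. Call a latent law *compatible* if it obeys these restrictions and generates the true law of $(X^*,W,Y)$. Given a closed ball $\Theta$ centered at $\theta$, let $\mathcal I_k(\delta)$ be the set of values $(\tilde\theta,\tilde\tau)$ of compatible laws with $\tilde\theta\in\Theta$. A parameter is *locally identified* if it is constant on this set for some such $\Theta$.

**Theorem 2.** *Let Assumptions 1 and 5 hold, let $k\in\{3,4\}$, and let $\Theta$ be sufficiently small.*

*(a) If $F$ is $k$-exact, then $\tilde\theta\in\Theta$ is attained by a compatible law if and only if $E(\rho_{\tilde\theta}\mid W)=0$. Under Assumption 4, $\theta$ is then locally identified.*

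*(b) If $F$ is not $k$-exact, every $\tilde\theta\in\Theta$ is attained by a compatible law.*

*(c) Let Assumption 4 hold and $\theta_Z\neq0$. Then $\tau$ is locally identified in $\mathcal M_3$ if and only if $F''/F'=0$, and in $\mathcal M_4$ if and only if $F''/F'$ is constant. Otherwise its compatible values include a nondegenerate interval.*

*The same statements hold if the bound $|\varepsilon|\le\delta$ is not imposed on compatible laws.*

The laws we construct preserve positivity. Table 1 applies the theorem to the common links.

**Table 1.** Local identification when Assumptions 1, 4 and 5 hold and $\theta_Z\ne0$.

| Link | $\operatorname{Sch}F$ | Mean-zero: $\theta$ | Mean-zero: ATE | Symmetric: $\theta$ | Symmetric: ATE |
|---|---|---|---|---|---|
| Identity | $0$ | yes | yes | yes | yes |
| Odds, reciprocal | $0$ | yes | no | yes | no |
| Log | $-1/2$ | no | no | yes | yes |
| Logit | $-1/2$ | no | no | yes | no |
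| Probit | $-1-\eta^2/2$ | no | no | no | no |
| Complementary log-log | $-(1+e^{2\eta})/2$ | no | no | no | no |

Part (b) covers $\theta_Z=0$, and $W$ may contain external instruments. Hence probit data generated with no exposure effect are also generated exactly by harmful and by protective effects, with symmetric errors, however strong the instruments.

For mediation analysis, Miles et al. (2024) also assume a constant error variance. The next result shows that finitely many such moment restrictions cannot identify the coefficients for the last four links in the table. It also covers an unbounded error.

**Theorem 3.** *Let Assumptions 1 and 5(a,b) hold, with $\eta\in J$ on $I\times\mathcal W$ at both exposure levels. Let $\varepsilon$ be centered, nondegenerate Gaussian and independent of $(X,W)$. Let $M\geq1$, and suppose $F$ is not a ratio of polynomials of degree at most $M$. Then every $\tilde\theta$ near $\theta$ is attained by a law in $\mathcal M_3$ that has the same observed distribution and satisfies*
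$$E(\tilde\varepsilon^{\,j}\mid\tilde X,W,Y)=E(\varepsilon^j),\qquad j=1,\dots,M.$$

## 4. The identified set under small measurement error

We now let $\delta\to0$ in Assumption 5, with everything else fixed. By (1), $\rho_\theta$ has bias $O(\delta^k)$ in $\mathcal M_k$ for every link. To obtain the same order for the ATE, define
$$\Gamma_\theta=\psi(X^*)+H(X^*)\rho_\theta,\qquad H(s)=\tfrac12\int_{\min I}^su\,\psi''.$$
Given $X=x$, $X^*=s$ and $W$, this has mean $\psi(s)+H(s)R(x,s)$. The second derivative of that mean at $s=x$ is $\psi''-2H'/u=0$. Thus $\Gamma_\theta$ removes the second-order bias of the g-formula under any heteroscedasticity, without estimating an error variance. The third and fourth Taylor coefficients are
$$L_3=HB_3-\tfrac1{12}\Big(\psi'''+3\frac{u'}u\psi''\Big),\qquad L_4=HB_4-\tfrac1{24}\Big(\psi''''+4\frac{u'}u\psi'''+4Q\psi''\Big).$$

Let $v=E\xi^2$ and $m_k=E\xi^k$. Define the intervals
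$$V_3=[-v(1-v),\,v(1-v)],\qquad V_4=[v^2-m_4,\,v-m_4].$$
Both contain $0$ in their interiors. They give the possible changes in the $k$th moment of $\xi$ when its variance is held fixed.

**Theorem 4.** *Let Assumptions 1, 4 and 5 hold, and let $\Theta$ be a sufficiently small fixed ball. As $\delta\to0$, the set $\delta^{-k}\{\mathcal I_k(\delta)-(\theta,\tau)\}$ converges in Hausdorff distance to*
$$\mathcal K_k=\Big\{\big(\mathbf t,\ \mathbf b^T\mathbf t-E(L_k\nu)\big):\ \nu(X,W)\in V_k,\quad \mathbf a(W)^T\mathbf t+E(B_k\nu\mid W)=0\text{ a.s.}\Big\}.$$
*Here $\nu$ ranges over measurable functions, $\mathbf b=E(\dot\psi-Hu\dot\mu)$, and all functions are evaluated at $(X,W)$.*

If $F$ is not $k$-exact, the choice $\nu=-\mathbf a^T\mathbf t\,\operatorname{sgn}(B_k)/E(|B_k|\mid W)$ is feasible for all small $\mathbf t$. Every coefficient then has an identified set of diameter of exact order $\delta^k$.

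The limit also determines the best choice of instrument. Consider a target $\ell=\boldsymbol\gamma^T\theta+\gamma_0\tau$. Let $\Sigma$ be the set of continuous scalar instruments $\sigma(W)$ with $E(\sigma\mathbf a)=\boldsymbol\gamma+\gamma_0\mathbf b$. For $\sigma\in\Sigma$, put
$$A_\sigma=\sigma B_k+\gamma_0L_k,\qquad \ell_\sigma(\vartheta)=\boldsymbol\gamma^T\vartheta+E(\gamma_0\Gamma_\vartheta+\sigma\rho_\vartheta).$$
The second quantity is the population value of a one-step constructed IV estimator started at $\vartheta$.

**Theorem 5.** *Under the conditions of Theorem 4,*
$$\lim_{\delta\to0}\ \delta^{-k}\sup_{\mathcal I_k(\delta)}(\tilde\ell-\ell)=\inf_{\sigma\in\Sigma}E\Big\{\max_{\nu\in V_k}(-\nu A_\sigma)\Big\}.$$
*If $\vartheta-\theta=O(\delta^k)$, then under any compatible law with $\tilde\theta\in\Theta$, the bias $\ell_\sigma(\vartheta)-\tilde\ell$ equals $\tilde E(A_\sigma\tilde\varepsilon^k)+o(\delta^k)$.*

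Each instrument therefore gives a bound on $\ell$ through its possible bias, and the infimum of these bounds is sharp to leading order. Under mean-zero error the sharp bounds are
$$\ell\pm\delta^3v(1-v)\inf_{\sigma\in\Sigma} E|A_\sigma|+o(\delta^3).$$

For example, take the logit link. Under mean-zero error, the leading half-width for the log odds ratio $\theta_Z$ is
$$\frac{(\theta_X\delta)^3\,v(1-v)}{24}\,\inf_\omega E|\omega(W)|,$$
where $\omega$ ranges over continuous weights with $E(\omega Z)=1$ that are orthogonal to $1$, $C$ and $\bar x(W)$. Under symmetric error, $\theta_Z$ is locally identified, while the bounds on the ATE have width $\delta^4v(1-v)E|L_4|+o(\delta^4)$. This constant is positive when $\theta_Z\ne0$, because $L_4$ then has a fifth-order pole in the complex plane.

## 5. Discussion

When the error is known only to be centered, linear models are the only ones in our class that identify a nonzero ATE. In this sense the linearity assumption of Miles et al. (2024) cannot be relaxed. Symmetry of the error adds the log link. For logistic regression it recovers the conditional odds ratio but not the marginal risk difference. The unavoidable ambiguity is of third or fourth order, however, whereas ignoring the error generally costs second order.

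Our results have limits. They concern a binary outcome and one error-prone confounder, and the identification statements are local in $\theta$. Non-identification is proved at laws with a compactly supported confounder. That rules out identification throughout the model, but not identification from the tails of particular unbounded distributions. We have not studied finite-sample performance or mediation effects.

## S1. Construction of compatible laws

We work under Assumption 5 and condition on $W=w$. Constants in $\lesssim$ and $O(\cdot)$ are uniform in $w$, in $\delta$, and in parameter values near $\theta$. Norms of functions are supremum norms. The constructions use explicit formulas, Neumann series and finite covers of $\mathcal W$, so they are measurable in $w$.

A law $\Lambda(dx,ds)$ for $(X,X^*)$ determines the law of $(X^*,Y)$ through the two measures
$$p(ds)=\int_x\Lambda(dx,ds),\qquad q(ds)=\int_x\mu(x)\Lambda(dx,ds).$$
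We replace $q$ by the equivalent coordinate $r=u(q-\mu p)$. For a signed density $\lambda$, this gives the operator
$$T\lambda=(p,r)=\Big(\int\lambda(x,\cdot)\,dx,\ \int R(x,\cdot)\lambda(x,\cdot)\,dx\Big).$$

Let $h=c_0\delta$, where $c_0$ is a small constant such that $g$ is bounded away from zero on $[-4c_0,4c_0]$. Let $I^+$ and $I^-$ be $I$ lengthened and shortened by $h$ at each end. Put
$$D=\{(x,s):x\in I^-,\ s\in I^+,\ |s-x|\le3h\}.$$
Let $\mathcal L_3$ consist of the bounded $\lambda$ supported in $D$ with $\int(s-x)\lambda(x,s)\,ds=0$ for almost every $x$. Let $\mathcal L_4\subset\mathcal L_3$ consist of those with $\lambda(x,x+e)=\lambda(x,x-e)$. Give $L^\infty(I^+)^2$ the norm $N(p,r)=h^2\|p\|+\|r\|$.

The first lemma shows that symmetric perturbations can produce any change in the observed law on $I^+$, apart from one scalar.

**Lemma S1.** *If $c_0$ is small enough, there is a linear map $(p,r)\mapsto(\lambda,c)\in\mathcal L_4\times\mathbb R$, norm-continuous in $(\theta,w)$, such that*
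$$T\lambda=(p,r-c),\qquad\|\lambda\|\lesssim h^{-3}N(p,r),\qquad\Big|c-\frac1{|I^+|}\int r\Big|\lesssim h^2N(p,r).$$

*Proof.* Write $\lambda(x,s)=2\pi(s,2x-s)$ with $\pi(s,t)=\pi(t,s)$. Then
$$T\lambda=\Big(\int\pi\,dt,\int K\pi\,dt\Big),\qquad K(s,t)=R\{(s+t)/2,s\}.$$
By (1), the antisymmetric and symmetric parts of $K$ are
$$K_-=\frac{t-s}{2u\{(s+t)/2\}}+O(|t-s|^3),\qquad K_+=O(|t-s|^4).$$
Let $T_-$ be the operator with $K_-$ in place of $K$. By antisymmetry, it maps into $\{\int r=0\}$.

*Step 1: the kernel $t-s$ on $[-1,1]$.* Take bounded $\phi_0,\phi_1$ supported in $[-1/5,1/5]$ with $\int t^i\phi_j=1\{i=j\}$ for $i,j\in\{0,1\}$. Given $(p,r)$ with $\int r=0$, set $p_0=p$, $p_1=r+sp$ and $M_{ij}=\int t^ip_j$. Then $M_{01}=M_{10}$, so
$$\pi(s,t)=\sum_j\{p_j(s)\phi_j(t)+\phi_j(s)p_j(t)\}-\sum_{i,j}M_{ij}\phi_i(s)\phi_j(t)$$
is symmetric. It satisfies $\int t^i\pi\,dt=p_i(s)$. Hence $\int\pi\,dt=p$ and $\int(t-s)\pi\,dt=r$.

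*Step 2: an interval $U\subset I^+$ of length $10h$.* Rescale $U$ to $[-1,1]$, and multiply $r$ by $2u(x_U)/(5h)$, where $x_U$ is the center of $U$. Then $T_-$ differs by $O(h)$ in norm from the operator of Step 1, and both map into $\{\int r=0\}$. A Neumann series solves $T_-\lambda=(p,r)$ for data supported in $U$ with $\int r=0$, and gives
$$\|\lambda\|\lesssim\|p\|/h+\|r\|/h^2.$$
The solution has the form given in Step 1. On its support, one of $s,t$ is within $h$ of $x_U$ and the other is within $5h$. Thus $\lambda$ is supported in $D$.

*Step 3: all of $I^+$.* Partition $I^+$ into consecutive cells $U_1,\dots,U_m$ of common length $h'\in[h,2h]$. Suppose $\int r=0$, and put
$$c_j=\int_{U_1\cup\dots\cup U_j}r,\qquad r_j=r1_{U_j}+\big(c_{j-1}1_{U_j}-c_j1_{U_{j+1}}\big)/h',$$
omitting the term in $c_{j-1}$ when $j=1$. Since $c_m=0$, we have $\sum r_j=r$, $\int r_j=0$ and $\|r_j\|\lesssim\|r\|/h$. Apply Step 2 to each $(p1_{U_j},r_j)$. The intervals used have bounded overlap, so the sum solves $T_-\lambda=(p,r)$ with $\|\lambda\|\lesssim h^{-3}N(p,r)$. For general $r$, first subtract its mean $c$.

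*Step 4: restoring $K_+$.* We have $N\{(T-T_-)\lambda\}\lesssim h^5\|\lambda\|$. The map of Step 3, followed by $(\lambda,c)\mapsto T\lambda+(0,c)$, is therefore the identity plus an operator of norm $O(h^2)$. A second Neumann series gives the first two claims. The third follows from $\int r-c|I^+|=\iint K_+\pi$. Both series converge uniformly in $(\theta,w)$, which gives continuity. ∎

Tildes denote quantities computed at $\tilde\theta$, and $\Delta=\|\tilde\theta-\theta\|$. Suppose that $\Lambda_0$, combined with $\tilde\mu$, falls short of a target pair of measures by $(p,q)$. We call $(p,\tilde u(q-\tilde\mu p))$ its *discrepancy*. Adding any $\lambda$ with $\tilde T\lambda$ equal to the discrepancy reproduces the target exactly. Write $g_\delta(e)=g(e/\delta)/\delta$.

**Lemma S2.** *Let $f_0$ be a function on $I$ bounded between positive constants. Take as target the pair generated by $f_0(x)g_\delta(s-x)$ and $\mu$. If $\Delta/\delta$ is small enough, there is a nonnegative measure $\Lambda_0$ such that:*

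*(a) its errors are conditionally symmetric and bounded by $\delta$;*

*(b) it dominates a density $\gtrsim1/\delta$ on $D$;*

*(c) its discrepancy is supported in $I^+$ and has $N\lesssim\Delta$.*

*Proof.* There is an affine function $d$ with $\tilde\mu\{x+d(x)\}=\mu(x)$ and $|d|+|d'|\lesssim\Delta$ on $I$. The original measure is a mixture of pairs of readings $x\pm e$, $e>0$, with weight $f_0(x)g_\delta(e)$. Call a reading *inner* if it is displaced from $x$ in the direction of the center of $I$. Inner readings lie in $I$, because $\delta\le|I|/2$.

Split the weight using $g_1=\frac12g_\delta1_{(0,h/2)}$ and $g_2=g_\delta1_{(0,\infty)}-g_1$. In both parts, move the true value to $x+d(x)$. In the first part, move both readings by $d(x)$. In the second, move only the inner reading, by $2d(x)$.

Each pair stays symmetric about its true value and keeps its risk $\mu(x)$. Its half-distance changes by at most $|d|$. Since $g$ is compactly supported in $(-1,1)$, this gives (a).

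For $|d|\le h/2$, the new true values cover $I^-$. The first part covers half-distances in $(0,h/2)$, and the second covers $[h/2,3h]$. The Jacobians are close to one, which gives (b).

Every moved reading lies in $I^+$ before and after the move. For fixed $x$, the density of the readings changes by shifts of size $O(\Delta)$ in the functions $g_i(\pm\,\cdot)$, whose total variation is $O(1/\delta)$. Any $\varphi$ of bounded variation satisfies
$$\int\sup_{|y|\le y_0}|\varphi(e-y)-\varphi(e)|\,de\le2y_0\operatorname{TV}(\varphi).$$
Integrating over $x$ therefore gives $\|p\|\lesssim\Delta/\delta$. In $r$, each contribution carries the extra factor $\tilde u(s)\{\mu(x)-\tilde\mu(s)\}=O(\delta)$. Thus $\|r\|\lesssim\Delta$, which gives (c).

Finally, add error-free mass on $\{s=x\}$ with density $\Delta$ over $I^+$. This changes $p$ by $\Delta$ and leaves $r$ unchanged, so (a)–(c) persist. The density of the true value is now bounded above and below on an interval not depending on $w$, so positivity is preserved. ∎

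The next lemma decides whether the scalar left by Lemma S1 is a real obstruction.

**Lemma S3.** *Regard $T$ as a map from $\mathcal L_k$ to $L^\infty(I^+)^2$.*

*(a) Its range is $\{\int r=0\}$ if $F$ is $k$-exact, and the whole space otherwise. In both cases it has a bounded linear right inverse on its range, which can be chosen locally continuous in $(\theta,w)$.*

*(b) If $\iint\psi(x)\lambda(x,s)\,dx\,ds=0$ for all $\lambda\in\ker T$, then $\psi=\alpha+\beta\mu$ on an interval, for some polynomials $\alpha,\beta$. These can be taken affine unless $\operatorname{Sch}F=0$.*

*Proof.* Suppose a bounded functional $\Phi$ satisfies $\Phi(T\lambda)=\iint\psi_0(x)\lambda$ on $\mathcal L_k$, for a smooth function $\psi_0$. Fix an open interval $U\subset I^-$ of length $h$. For $p,q\in C_c^\infty(U)$, write
$$\Phi\{p,u(q-\mu p)\}=\langle\alpha,p\rangle+\langle\beta,q\rangle,$$
where $\alpha,\beta$ are distributions on $U$.

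Test with $\pi(s,t)=\varphi(s)\chi(t)+\chi(s)\varphi(t)$, where $\varphi,\chi\in C_c^\infty(U)$ and $\int\chi=1$. With $\mu_\chi(s)=\int\mu\{(s+t)/2\}\chi(t)\,dt$, we obtain
$$\langle\alpha+\mu_\chi\beta,\varphi\rangle=2\iint\psi_0\Big(\frac{s+t}2\Big)\varphi(s)\chi(t)-\langle\alpha,\chi\rangle\int\varphi-\langle\beta,\chi\mu_\varphi\rangle.$$
The right side is the integral of $\varphi$ against a smooth function, so $\alpha+\mu_\chi\beta$ is smooth. Two nonnegative choices of $\chi$ supported in disjoint intervals give functions $\mu_\chi$ that differ everywhere. Hence $\alpha$ and $\beta$ are smooth, and
$$\alpha(x+e)+\alpha(x-e)+\mu(x)\{\beta(x+e)+\beta(x-e)\}=2\psi_0(x).$$
For $\psi_0=0$ this is the equation of Daróczy et al. (2004). Expanding in $e$ gives
$$\psi_0=\alpha+\mu\beta,\qquad\alpha^{(j)}+\mu\beta^{(j)}=0\quad(j=2,4,6).\tag{S1}$$
When $k=3$, we may also test with $\lambda(x,s)=\chi(x)\varphi''(s)$. This gives $\alpha''(s)+\mu(x)\beta''(s)=0$ for all $x,s\in U$, so $\alpha$ and $\beta$ are affine.

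We use the following observation twice. Suppose $\alpha_0^{(j)}+\mu\beta_0^{(j)}=0$ for $j=0,2,4$. The first two equations give $2\mu'\beta_0'+\mu''\beta_0=0$. Therefore
$$(\alpha_0,\beta_0)=\kappa(-\mu u,u)\quad\text{for a constant }\kappa.$$
Then $\alpha_0(s)+\mu(x)\beta_0(s)=\kappa R(x,s)$, and by (1) the third equation says $\kappa Q'=0$.

(a) If $Q$ is constant, $R(x,x+e)$ is odd in $e$, and it is linear in $e$ if $Q=0$. For $k$-exact $F$, it follows that $\iint R\lambda=0$ on $\mathcal L_k$. Thus $c=\int r/|I^+|$ in Lemma S1, which proves the claim in this case.

In general, if $(0,1)$ is in the range, Lemma S1 shows that $T$ is onto and supplies a right inverse. A Neumann series extends this inverse continuously to nearby $(\theta,w)$. Otherwise the range is the kernel of the functional $c$. In particular, the range is always closed.

In the second case, take $\Phi=c$ and $\psi_0=0$. For a smooth bump $r$ on $U$ with $\|r\|=1$ and $\int r\ge h/2$, Lemma S1 gives $c(0,r)\ge h/(2|I^+|)-O(h^2)>0$. So $(\alpha,\beta)\ne0$. By the observation, $\beta=\kappa u$ with $\kappa\ne0$, and $Q'=0$ on $U$. If $k=3$, then $u$ is also affine, so $Q=0$. By analyticity, $F$ is $k$-exact.

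(b) Since the range is closed, the open mapping and Hahn–Banach theorems give a $\Phi$ with $\psi_0=\psi$. For $k=3$, the claim follows from (S1). For $k=4$, apply the observation to $(\alpha'',\beta'')$. If $\kappa=0$, then $\alpha,\beta$ are affine. Otherwise $Q$ is constant.

If $Q\ne0$, then $(\alpha,\beta)$ differs from an affine pair by $(\kappa/Q)(-\mu u,u)$, which contributes nothing to $\alpha+\mu\beta$. If $Q=0$, then $u$ and $\mu u$ are affine, so $\alpha,\beta$ are polynomials. ∎

## S2. Proofs

**Proof of Theorem 1.** For a $k$-exact link, $R(x,x+e)$ is odd in $e$, and linear when $k=3$. This holds at every $\vartheta$ near $\theta$, so
$$E(\rho_\vartheta\mid X,W)=E\{u_\vartheta(X^*)\mid X,W\}\{\mu_\theta(X)-\mu_\vartheta(X)\}.$$
The estimating function therefore has mean zero at $\theta$, with Jacobian $-G$. It is smooth in $\vartheta$, with bounded derivatives, so the sample Jacobian converges uniformly near $\theta$. The inverse function theorem gives the unique consistent root. A Taylor expansion and the central limit theorem give its limit law. ∎

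**Proof of Theorem 2.** *Parts (a) and (b).* In any latent law generating the data, $\tilde X=E(X^*\mid\tilde X,W)$ lies within $\delta$ of $I$, whether or not the error bound is imposed. Theorem 1 thus gives the necessity in (a).

For the remaining existence claims, apply Lemma S2 with $f_0=f$. The discrepancy satisfies
$$\int r=E(\rho_{\tilde\theta}\mid W=w)-\iint\tilde R\,d\Lambda_0.\tag{S2}$$
In case (a), both terms vanish when the moment condition holds. So in both (a) and (b) the discrepancy is in the range of $\tilde T$.

Lemma S3(a) and compactness of $\mathcal W$ give a correction $\lambda\in\mathcal L_k$ whose norm tends to zero with $\Delta$, uniformly in $w$, for the fixed $\delta$. For small $\Delta$, the measure $\Lambda_0+\lambda$ is nonnegative and still dominates a positive constant density on $D$. It reproduces the observed law, and so has mass one. Drawing $Y$ with probability $\tilde\mu(\tilde X)$ gives a compatible law.

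For a $k$-exact link under Assumption 5, $E\{u(X^*)\mid X,W\}=u(X)E\cosh(\sqrt Q\,\varepsilon)$. The last factor is a constant, and is positive because $u>0$. With $\mathbf S=\mathbf a$, the matrix $G$ is then nonsingular by Assumption 4. This proves local identification.

*Part (c), sufficiency.* Under the stated conditions $F$ is $k$-exact, so $\theta$ is locally identified. Put $\varsigma=1-2Z$, so that $\psi=\varsigma\{F(\eta+\varsigma\theta_Z)-F(\eta)\}$. If $F$ is affine, then $\tau=F'\theta_Z$. If $F=F_0+F_1e^{\kappa\eta}$, then
$$\tau=E\{\varsigma(e^{\kappa\varsigma\theta_Z}-1)(Y-F_0)\}.$$

*Part (c), necessity.* Consider the true law, or one of the compatible laws just constructed. Suppose that $F(\cdot+\tilde\theta_Z)$ is not of the form $\alpha+\beta F$ allowed by Lemma S3(b). At any $w_0\in\mathcal W$ with $z=0$, some $\lambda_0\in\ker\tilde T$ then has $\iint\tilde\psi\lambda_0>0$.

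For $w$ near $w_0$, subtract from $\lambda_0$ the right inverse of $\tilde T$ applied to $\tilde T\lambda_0$. The result is in the kernel, and its integral against $\tilde\psi$ remains positive. Adding small multiples of it in these strata preserves compatibility and moves $\tilde\tau$ through an interval. Call this the *kernel argument*.

Suppose first that $F$ is $k$-exact but fails the condition in (c). Then $F''/F'$ is not constant; for $k=3$, note that a nonzero constant would give $\operatorname{Sch}F\ne0$. The function $y=(F')^{-1/2}$ solves $y''=q_0y$ for a constant $q_0$, and $y'/y$ is not constant. Hence $y$ has complex zeros. They consist of one point if $q_0=0$, lie on a vertical line if $q_0>0$, and form a real progression with spacing at least $|J|$ if $q_0<0$.

These zeros are the poles of the meromorphic extension of $F$. As $0<|\theta_Z|<|J|$, the function $F(\cdot+\theta_Z)$ has a pole where $F$ has none. It cannot equal $\alpha+\beta F$ for polynomials $\alpha,\beta$, so the kernel argument applies at the true law.

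Now suppose that $F$ is not $k$-exact. Then $F$ is not fractional linear, so $1,\eta,F,\eta F$ are linearly independent. By (b), we may replace $\theta_Z$ by any nearby $\zeta$, keeping the other coefficients fixed. If the kernel argument applies at some such $\zeta$, we are done. Otherwise
$$F(\eta+\zeta)=\alpha_\zeta(\eta)+\beta_\zeta(\eta)F(\eta),\qquad\alpha_\zeta,\beta_\zeta\text{ affine},\tag{S3}$$
for all $\zeta$ near $\theta_Z$.

The Wronskian of $1,\eta,F,\eta F,F(\cdot+\zeta)$ is analytic on the convex set $\{(\eta,\zeta):\eta,\eta+\zeta\in J\}$. It vanishes on an open subset, and hence everywhere. So (S3) holds for all $|\zeta|<|J|$. By Cramer's rule its coefficients are analytic in $\zeta$, and $\alpha_0=0$, $\beta_0=1$.

Let $\eta^*_\zeta$ be $\eta^*$ with $\theta_Z$ replaced by $\zeta$. Since $E(\tilde\varepsilon\mid\tilde X,W,Y)=0$, any compatible law with these coefficients has ATE
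$$\tau(\zeta)=E\big[\varsigma\{\alpha_{\varsigma\zeta}(\eta_\zeta^*)+\beta_{\varsigma\zeta}(\eta_\zeta^*)Y-Y\}\big].$$
This expression is analytic on $|\zeta|<|J|$, with $\tau(0)=0$ and $\tau(\theta_Z)=\tau\ne0$. It is therefore nonconstant on every neighborhood of $\theta_Z$, and its values there include an interval. ∎

**Proof of Theorem 3.** Fix $w$ and take $d$ as in Lemma S2. Put $P_j(x)=E(x+\varepsilon)^j$ and $\tilde P_j(x)=P_j\{x+d(x)\}$. Choose bounded $\phi_0,\dots,\phi_M$ supported in $[0,1]$ with $\int s^i\phi_j=1\{i=j\}$ for $i,j\le M$. For a function $\alpha$ on $I$, add to the density of $(X,X^*)$ the function
$$\sum_{j=0}^M\alpha_j(x)\phi_j(s),\qquad\alpha_j=\tilde P_j\,(f+\alpha)-P_jf.$$
The new marginal of $x$ is $f+\alpha$, and the $j$th conditional moment of $X^*$ is $\tilde P_j(x)$. Thus $\tilde X=x+d(x)$ has the required error moments, and its risk is $\tilde\mu(\tilde X)=\mu(x)$.

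The observed law is unchanged provided $\int\alpha_j\mu^i=0$ for $i=0,1$ and $j\le M$. These conditions read
$$\int\alpha\,\tilde P_j\mu^i=\int(P_j-\tilde P_j)f\mu^i=O(\Delta).$$
By the hypothesis on $F$, the functions $\tilde P_j\mu^i$ are linearly independent. By compactness, their Gram matrix is uniformly invertible. Hence there is a solution in their span with $\|\alpha\|=O(\Delta)$. The original density is bounded below on $I\times[0,1]$, so the new one is nonnegative for small $\Delta$. Finally, $Y$ is independent of $X^*$ given $(\tilde X,W)$, so conditioning on $Y$ does not change the error moments. ∎

**Proof of Theorem 4.** The set $\mathcal K_k$ is compact, because the feasible $\nu$ form a weak-* compact set and determine $\mathbf t$ continuously by Assumption 4. It suffices to show that the rescaled sets are bounded, that their limit points lie in $\mathcal K_k$, and that every point of $\mathcal K_k$ is approached.

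*Outer bound.* Take a compatible law with $\tilde\theta\in\Theta$, and write $\tilde\xi=\tilde\varepsilon/\delta$. Put $\Psi_\delta(\vartheta)=E(\mathbf a\rho_\vartheta)$, which depends only on the observed law. Applying (1) under each of the two laws gives $\Psi_\delta(\theta)=O(\delta^k)$ and $\Psi_\delta(\tilde\theta)=O(\delta^k)$.

The Jacobian of $\Psi_\delta$ converges uniformly on $\Theta$ to a continuous function equal to $-E(\mathbf a\mathbf a^T)$ at $\theta$. For small $\Theta$, it follows that $\mathbf t_\delta=\delta^{-k}(\tilde\theta-\theta)$ is bounded.

For continuous $\sigma(W)$, compute $E(\sigma\rho_{\tilde\theta})$ and $E\Gamma_{\tilde\theta}$ under both laws. This gives
$$-E(\sigma\mathbf a)^T\mathbf t_\delta+m_kE(\sigma B_k)=\tilde E(\sigma B_k\tilde\xi^k)+o(1),\tag{S4}$$
$$\delta^{-k}(\tilde\tau-\tau)=\mathbf b^T\mathbf t_\delta+m_kE(L_k)-\tilde E(L_k\tilde\xi^k)+o(1).\tag{S5}$$
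Along a subsequence, $\mathbf t_\delta\to\mathbf t$ and $(\tilde X,W,\tilde\xi)$ converges in law to some $(X,W,\xi')$. Here $(X,W)$ has its true law, $|\xi'|\le1$, and $E(\xi'\mid X,W)=0$.

For smooth $\chi(x,w)$, (1) gives
$$E\{\chi(X^*,W)\rho_{\tilde\theta}\}=-\delta^2\tilde E(\chi'\tilde\xi^2/u)+O(\delta^3).$$
Under the true law, the same quantity is $-\delta^2vE(\chi'/u)+O(\delta^3)$. Since $\chi'$ is arbitrary, $E(\xi'^2\mid X,W)=v$.

The inequalities $(1\mp\xi')(\xi'\pm v)^2\ge0$ now give $|E(\xi'^3\mid X,W)|\le v(1-v)$. Jensen's inequality and $\xi'^4\le\xi'^2$ give $v^2\le E(\xi'^4\mid X,W)\le v$. Thus $\nu=E(\xi'^k\mid X,W)-m_k$ lies in $V_k$. Passing to the limit in (S4) and (S5) places the limit point in $\mathcal K_k$.

*Inner bound.* The endpoints $\nu_1,\nu_2$ of $V_k$ are attained by centered laws $G_1,G_2$ of variance $v$. For $k=3$ these are supported on $\{-1,v\}$ and $\{-v,1\}$. For $k=4$ they are symmetric and supported on $\{\pm\sqrt v\}$ and $\{0,\pm1\}$. Their moments of order less than $k$ agree with those of $g$.

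Fix a feasible $(\mathbf t,\nu)$ and a small $\kappa>0$. Put
$$\tilde\theta=\theta+(1-\kappa)\delta^k\mathbf t,\qquad\nu^\pm=(1-\kappa)\nu\pm\kappa'\operatorname{sgn}B_k,\qquad\kappa'=\tfrac12\kappa\min_j|\nu_j|.$$
For either sign, write $\nu^\pm=\chi_1\nu_1+\chi_2\nu_2$ with $\chi_j\ge0$ and $\chi_1+\chi_2\le1-\kappa/2$.

Cut off $f\chi_j$ near the ends of $I$ and mollify in $x$. This gives nonnegative smooth $f_j$, supported in the interior of $I$, with derivatives bounded uniformly in $w$. Since $f$ is uniformly continuous and positive, we can arrange that $f_1+f_2\le(1-\kappa/4)f$. We can also arrange that the integrals against $B_k$ and $L_k$ change by at most $\kappa^2$. From here on, constants in bounds involving $\delta$ may depend on $\kappa$.

Apply Lemma S2 to $f_0=f-f_1-f_2$. To the resulting measure add, for $j=1,2$, true values with density $f_j$ and independent errors $\delta\xi_j$, where $\xi_j\sim G_j$. Call the sum $\Lambda_0^\pm$. For $\varphi=f_j$ or $f_j\mu$, Taylor's theorem and the matching moments give
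$$\int\varphi(s-\delta e)\{g(e)\,de-G_j(de)\}=O(\delta^k).$$
Replacing $\mu$ by $\tilde\mu$ costs a further $O(\delta^k)$. So the discrepancy of $\Lambda_0^\pm$ from the observed law is supported in $I^+$ and has $N=O(\delta^k)$.

Lemma S1 supplies a correction $\lambda^\pm$ with $\|\lambda^\pm\|=O(\delta^{k-3})=o(1/\delta)$. Hence $\Lambda_0^\pm+\lambda^\pm$ is nonnegative for small $\delta$, and $\iint|\lambda^\pm|=o(1)$. Its remaining discrepancy is $(0,c^\pm)$.

If $F$ is $k$-exact, then $B_k=0$ and $\mathbf t=0$, and (S2) gives $c^\pm=0$. Otherwise (S2), (1), Lemma S1 and the feasibility of $(\mathbf t,\nu)$ give
$$|I^+|\,c^\pm=-\delta^k\big\{\pm\kappa'E(|B_k|\mid W=w)+O(\kappa^2)+o(1)\big\}.$$
By analyticity and compactness, $E(|B_k|\mid W=w)$ is bounded away from zero. For small $\kappa$ and then small $\delta$, the constants $c^+$ and $c^-$ thus have opposite signs for every $w$.

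In each stratum, a convex combination of the two measures therefore has discrepancy exactly zero. This defines a compatible law. By (S5), it satisfies
$$\delta^{-k}(\tilde\tau-\tau)=\mathbf b^T\mathbf t-E(L_k\nu)+O(\kappa)+o(1).$$
Let $\delta\to0$ and then $\kappa\to0$. ∎

**Proof of Theorem 5.** For feasible $(\mathbf t,\nu)$ and any $\sigma\in\Sigma$,
$$\boldsymbol\gamma^T\mathbf t+\gamma_0\{\mathbf b^T\mathbf t-E(L_k\nu)\}=-E(A_\sigma\nu).$$
Suppose that $\nu$ takes values in $V_k$ but no $\mathbf t$ makes it feasible. Then $E(B_k\nu\mid W)$ is outside the span of the components of $\mathbf a$. Some continuous $\sigma_0$ therefore has $E(\sigma_0\mathbf a)=0$ and $E(\sigma_0B_k\nu)\ne0$, so $\inf_{\sigma\in\Sigma}\{-E(A_\sigma\nu)\}=-\infty$.

By Theorem 4, the required limit is thus $\sup_\nu\inf_\sigma\{-E(A_\sigma\nu)\}$, with $\nu$ ranging over all $V_k$-valued functions. Sion's (1958) theorem allows the supremum and infimum to be exchanged for a function that is affine and continuous in each argument on a product of convex sets, one of them compact. The set of $\nu$ is weak-* compact, so it applies. Maximizing over $\nu$ pointwise proves the first claim.

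For the second claim, the gradient of $\ell_\sigma$ within $O(\delta^k)$ of $\theta$ is $\boldsymbol\gamma+\gamma_0\mathbf b-E(\sigma\mathbf a)+o(1)=o(1)$. Hence $\ell_\sigma(\vartheta)=\ell_\sigma(\tilde\theta)+o(\delta^k)$. Expanding under the compatible law gives $\ell_\sigma(\tilde\theta)=\tilde\ell+\tilde E(A_\sigma\tilde\varepsilon^k)+o(\delta^k)$. ∎
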